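# Sharp Asymptotic Limits of Task Weighting and Shared Depth for Long-Tailed Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long-tailed recognition problem can be split into a head task and a tail task, each trained with binary cross-entropy (BCE). OSDTW (Chu et al., 2026) tunes the task weights and the number of shared layers to minimize a task-wise Kullback–Leibler risk. We determine how much this tuning can gain, and how much it leaves to other methods. All results concern the leading-order risk in regular models of fixed dimension with local mismatch.

For networks whose class probabilities sum to one, no weights improve on equal weights by more than a factor **9/8**. If such a network is well specified, equal-weight BCE has at most 9/8 times the covariance of maximum likelihood. This is one case of an exact worst-case formula for every weighted decomposition into coarsened labels. When the two branches are copies of such a network, training them separately is within a factor **3** of the local minimax risk over all learning rules. Even the best depth and weights can lose this factor. Both constants are sharp for every number of classes $K\ge4$ and all positive class frequencies. Without the sum-to-one property, the multiplicative gain from weighting is unbounded, and we prove a sharp bound with an additive term.

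## 1 Introduction

In many recognition datasets, a few head classes supply most of the examples, and the remaining tail classes are seen rarely. Common remedies re-weight the loss, adjust the logits, or train specialized branches [2–4]. With vision transformers, BCE has also proved competitive with the softmax loss [5].

Chu, Zhang, Huang and Zheng [1] turn two of these design choices into an optimization problem. Their method, OSDTW, trains head and tail tasks with weights $(w_A,w_B)$ on an encoder of shared depth $C$. It selects these quantities through an expansion of the Kullback–Leibler (K-L) risk. The expansion compares members of one family of estimators. It does not say how large the gain from tuning can be, or whether another method could do much better.

From a statistical view, both questions turn on the mutual exclusivity of the labels. As shown in [1], dependence between the tasks adds only a constant to the risk of a given predictor. It does, however, change the distribution of the *trained* predictor. Evidence that distinguishes two likely classes enters two binary losses, while evidence about an unlikely class effectively enters only one. BCE therefore counts some information twice and some once.

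We proceed in two steps. First, we represent a weighted task decomposition by a sum of orthogonal projections and find the exact range of its spectrum. Second, we turn that range into risk bounds and construct networks that attain them. Call a network *normalized* if its class probabilities sum to one. For regular networks of fixed dimension, we prove the following as the sample size grows.

- **Price of a decomposition.** Over well-specified normalized networks, the worst-case covariance ratio to maximum likelihood is exactly $(a+b)^2/(4ab)$, where $a$ and $b$ are read off from the tasks and weights. Equal-weight BCE gives $9/8$ and is the unique best decomposition into binary tasks.
- **Task weights.** Under any local mismatch, weighting gains at most $9/8$ in a normalized network. Given a Gaussian prior on the mismatch, equal weights with the matching quadratic penalty are within $9/8$ of every learning rule.
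- **Shared depth.** When the branches are copies of a normalized network, OSDTW with the best depth and weights can be improved by at most a factor $3$ in local minimax risk. This factor is sharp.

## 2 Related Work

### 2.1 Re-weighting and task weighting

Class-balanced weights [2] and logit adjustment [3] are standard in long-tailed learning. Kurin et al. [6] find empirically that equal weights are hard to beat in multi-task learning. Liu et al. [7] derive optimal weights for auxiliary tasks in linear regression. The closest work is [1], whose risk and local regime we adopt.

### 2.2 Multiclass decompositions and composite likelihood

One-vs-rest classification [8] and output codes [9], when trained jointly by log loss, are composite likelihoods [10]. Liang and Jordan [11] give conditions under which one composite likelihood is more efficient than another. Xu, Reid and Xu [12] show that adding components can reduce efficiency, and [13] shows that multiclass labels are at least as efficient as collapsed binary labels. Koehler, Heckett and Risteski [14] control score matching and pseudolikelihood through functional inequalities, with constants that depend on the distribution. We follow the same general strategy.

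### 2.3 Contraction and Kantorovich inequalities

The upper bound in our Lemma 1 is an instance of the bound on $\chi^2$ contraction by the Dobrushin coefficient [15]; see also [16]. Its one-vs-rest case is equivalent to a concavity result of Vontobel [17]. The use of Kantorovich's inequality to bound efficiency goes back to least squares [18,19].

### 2.4 Position of this work

These tools are classical. To our knowledge, the exact price of a label decomposition, the optimal decompositions, and the sharp constants for weighting and sharing are new. Our multiplicative constants hold uniformly over distributions and dimensions.

## 3 Preliminaries

### 3.1 Scores

Let $Y\sim Q_Y$ be the input and $Z\in\{1,\dots,K\}$ the label, with $K\ge3$. Fix a base law $p(k\mid y)$ bounded away from zero, abbreviated $p_k$. Let $\mathcal L$ be the Hilbert space of square-integrable functions $f(Y,Z)$ with $\mathbb E[f\mid Y]=0$ under this law. We write $X^*$ for the adjoint of $X$, $\|X\|_{\rm HS}$ for its Hilbert–Schmidt norm, and $P_T$ for the orthogonal projection onto $T$.

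### 3.2 Kantorovich inequality

Let $aI\preceq M\preceq bI$ with $a>0$, and let $X$ be an injective linear map on $\mathbb R^d$. Then [19]

$$
(X^*MX)^{-1}X^*M^2X\,(X^*MX)^{-1}\preceq \kappa(a,b)\,(X^*X)^{-1},\qquad \kappa(a,b)=\frac{(a+b)^2}{4ab}. \tag{1}
$$

To see this, change basis so that $X^*X=I$. Then use $M^2\preceq(a+b)M-abI$ and the scalar inequality $(a+b)x-ab\le\kappa(a,b)x^2$.

### 3.3 Van Trees inequality

Let $h\in\mathbb R^d$ have a prior density whose square root is smooth and compactly supported, with Fisher information $\Omega$. Suppose the data have a positive density, continuously differentiable in $h$, with bounded score and Fisher information $J_N(h)$. Then every estimator $\bar h$ satisfies [20]

$$
\mathbb E(\bar h-h)(\bar h-h)^\top\succeq\big(\mathbb E J_N(h)+\Omega\big)^{-1}. \tag{2}
$$

## 4 Problem formulation

**Tasks and weights.** A *task* $t$ is a partition of the classes into at least two cells. Its label $\pi_t(Z)$ is the cell containing $Z$. A *decomposition* is a set of distinct tasks with weights $w_t>0$.

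A task *isolates* $k$ if $\{k\}$ is one of its cells. It *separates* $i$ and $j$ if they lie in different cells. Define

$$
a_k=\sum_{t\text{ isolates }k}w_t,\qquad b_{ij}=\sum_{t\text{ separates }i,j}w_t,\qquad a=\min_k a_k,\qquad b=\max_{i\ne j}b_{ij}.
$$

BCE consists of the $K$ one-vs-rest tasks, so $a_k=w_k$ and $b_{ij}=w_i+w_j$. OSDTW uses BCE with weight $w_A$ on the head half $A$ of the classes and weight $w_B$ on the tail half $B$. We write $\mathbf 1$ for unit weights.

The map $E_tf=\mathbb E[f\mid Y,\pi_t(Z)]$ is an orthogonal projection on $\mathcal L$. Put $M_w=\sum_tw_tE_t$.

**Lemma 1 (Spectrum of a decomposition).** *For every base law, $aI\preceq M_w\preceq bI$.*

**Networks.** A network outputs a distribution $q^t_\theta(\cdot\mid y)$ on the cells of each task. The parameter $\theta$ ranges over a compact convex subset of $\mathbb R^d$. The network is *regular* if:

1. Its outputs are bounded away from zero and have three bounded derivatives in $\theta$, uniformly in $y$.
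2. Exactly one parameter $\theta_0$ reproduces the base law of every task, and it is an interior point.
3. The score map $Sh=\big(h^\top\nabla\log q^t_{\theta_0}(\pi_t(Z)\mid Y)\big)_t$ is injective.

The score map takes values in $\mathcal H=\bigoplus_t\operatorname{ran}E_t$. Let $T=\operatorname{ran}S$ and $\Gamma f=(E_tf)_t$, and let $W$ multiply component $t$ by $w_t$. Then $\Gamma^*u=\sum_tu_t$ and $\Gamma^*W\Gamma=M_w$.

The network is *normalized* if its outputs are the coarsenings of one label distribution $p_\theta$ that satisfies condition 1 and has $p_{\theta_0}=p$. In that case $S=\Gamma F$, where $Fh=h^\top\nabla\log p_{\theta_0}$, and $J=F^*F$ is the Fisher information.

Softmax networks are normalized. So are two-branch networks in which the encoder sets the total head probability and each decoder distributes the mass of its group. Arbitrary sigmoid outputs $\sigma(x_k)$ can be normalized by the layer of Amos, Koltun and Kolter [21], at the cost of coupling the branches. That layer adds the common offset $\beta$ solving $\sum_k\sigma(x_k+\beta)=1$. It preserves the predicted class, and for every label this offset minimizes the equal-weight BCE loss.

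**Local mismatch and risk.** The $N$ samples are i.i.d. with input law $Q_Y$ and

$$
Q_N(k\mid y)=p(k\mid y)\big(1+g_N(y,k)/\sqrt N\big),
$$

where $g_N\in\mathcal L$ converges uniformly to a bounded function $g$. This includes the $N^{-1/2}$ encoder mismatch of [1]. The risk of predictors $\hat q^t$ is

$$
\mathcal R=\mathbb E\sum_t D\big(Q_N^t(\cdot\mid Y)\,\big\|\,\hat q^t(\cdot\mid Y)\big),\qquad \rho=\lim_{N\to\infty}2N\mathcal R,
$$

where $Q_N^t$ is the law of $\pi_t(Z)$. For BCE this is the task-wise risk of [1], less a constant that no predictor affects.

Weighted training maximizes

$$
\Phi_N(\theta)=\frac1N\sum_{n=1}^N\sum_tw_t\log q^t_\theta(\pi_t(Z_n)\mid Y_n)-\frac12\theta^\top\Lambda\theta, \tag{3}
$$

where $\Lambda\succeq0$ and $\Lambda\theta_0=0$. We take $\Lambda=0$ unless stated otherwise. Put

$$
H_w=S^*WS,\qquad G_w=S^*W\Gamma\Gamma^*WS,\qquad V_w=H_w^{-1}G_wH_w^{-1}.
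$$

We write $M,H,G$ for $M_w,H_w,G_w$ at $w=\mathbf 1$.

**Lemma 2 (Risk expansion).** *For a regular network, $\sqrt N(\hat\theta-\theta_0)$ converges, with all moments, to*

$$
\hat h_\infty=(H_w+\Lambda)^{-1}(S^*W\Gamma g+\zeta),\qquad \zeta\sim\mathcal N(0,G_w),
$$

*and $\rho=\mathbb E\|S\hat h_\infty-\Gamma g\|^2$. For $\Lambda=0$ the limiting covariance is $V_w$, and*

$$
\rho(w)=\underbrace{\|L_w\Gamma\|_{\rm HS}^2}_{\text{variance}}+\underbrace{\|(I-L_w)\Gamma g\|^2}_{\text{bias}},\qquad L_w=SH_w^{-1}S^*W. \tag{4}
$$

Here $L_w$ is a projection onto $T$, and $L_{\mathbf 1}=P_T$.

**Relation to OSDTW.** Write $\rho(C,w)$ for (4) on a two-branch network whose first $C$ layers are tied. Suppose that each branch is regular and that the block-diagonal Fisher assumption of [1] holds exactly. Then $H_w$ is block diagonal and the weights cancel from the decoder blocks. The jointly trained decoders therefore have the same first-order expansion as independently trained ones. So $\rho(C,w)$ is also the limiting risk of the three-stage assembly in [1]. Our statements about OSDTW use this identification. The theorems themselves concern (3) and do not need block-diagonality.

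Formula (4) differs from Theorem 1 of [1] in two ways. First, the variance there corresponds to $\Gamma\Gamma^*=I$, as for conditionally independent task labels. Second, for a scalar encoder with informations $J^A,J^B$ and mismatch $\Delta$, our bias term contributes

$$
\frac{\Delta^2}{2}\,\frac{J^AJ^B\,(w_A^2J^A+w_B^2J^B)}{(w_AJ^A+w_BJ^B)^2}
$$

to $\mathcal R$. This agrees with [1] when $J^A=J^B$, but not in general.

If $\Gamma\Gamma^*$ were the identity, equal weights would minimize both terms of (4). In this regime, any gain from weighting is therefore due to label dependence.

## 5 Main Result

The general bounds are proved in the Appendix. The examples showing sharpness are in Section 6.

**The price of a decomposition.** We first compare weighted training with maximum likelihood, whose limiting covariance is $J^{-1}$.

**Theorem 1 (Exact worst-case efficiency).**

1. *If $a>0$, every regular normalized network satisfies*
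$$V_w\preceq\frac{(a+b)^2}{4ab}\,J^{-1}.$$
2. *For every decomposition this constant is the smallest possible, even over one-parameter networks. If $a=0$, no finite constant works.*
3. *For every $\varepsilon>0$ there is a single one-parameter normalized network on which $V_w\ge(9/8-\varepsilon)J^{-1}$ for every weighted decomposition into binary tasks that makes it regular.*

Equal-weight BCE has $a=1$ and $b=2$, so its efficiency is at least $8/9$. Part 3 shows that an oracle choice of weights cannot raise this guarantee.

Because part 1 is a matrix inequality, in a well-specified model it applies to every smooth excess risk minimized at the truth. One example is the class-balanced log loss after logit adjustment with the true priors.

For $K\ge4$ and head/tail weights in ratio $u\ge1$, the price is $(1+2u)^2/(8u)$. It equals $4/3$ at $w_A=0.6$ and about $1.72$ at $w_A=0.7$, the two empirical optima reported in [1].

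The price increases with $b/a$, so we can also optimize over decompositions.

**Corollary 1 (Optimal decompositions).**

1. *If each task has at most $s$ cells, where $2\le s\le K-1$, the least possible $b/a$ is $(2K-s)/(K-1)$. For binary tasks the least price is $9/8$, and only equal-weight BCE attains it.*
2. *If there are at most $m$ tasks, where $2\le m\le K/2$, and none is the full $K$-class problem, the least price is $1+\frac1{4m(m-1)}$.*

For $m=2$ the optimum is again $9/8$. It is attained by equally weighted categorical head and tail tasks, each with an "other" label.

**Task weights under mismatch.** For the rest of this section the decomposition is BCE. An element of $\mathcal H$ then has the form $\big(u_k(Y)(1\{Z=k\}-p_k)\big)_k$, where $u$ is a perturbation of the logits.

Let $\mathcal U=\operatorname{ran}\Gamma$, which is closed by Lemma 1. Its orthogonal complement $\ker\Gamma^*$ consists of common offsets, for which $u_k$ does not depend on $k$. Hence $\mathcal U$ consists of the perturbations that preserve total probability to first order. Define the *normalization defect*

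$$
r=d-\dim(T\cap\mathcal U)-\dim(T\cap\mathcal U^\perp).
$$

It is zero for normalized networks. It is also zero for sigmoid networks on a finite input set with a free common offset at each input. In general it can be as large as $d$.

**Theorem 2 (The most that weighting can gain).** *For every regular network, every local mismatch $g$, and all positive class weights $w$,*

$$
\rho(\mathbf 1)\le\frac98\,\rho(w)+2r.
$$

*For $K\ge4$ neither constant can be lowered, even with $g=0$ and head/tail weights. The ratio $\rho(\mathbf 1)/\rho(w)$ is unbounded over networks with $r=1$.*

Thus, at any depth with $r=0$, a search over weights removes at most one ninth of the leading-order risk.

**Comparison with all learning rules.** A *learning rule* is any sequence of possibly randomized maps from samples to predictors $\hat q^t$. Its predictions need not belong to the network. Ensembles, and OSDTW with data-dependent depth and weights, are examples.

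For a regular normalized network and a fixed bounded $g\in\mathcal L$, consider the laws

$$
Q_{N,h}=p_{\theta_0+h/\sqrt N}+pg/\sqrt N. \tag{5}
$$

For $\Omega\succ0$ and $\nu=\mathcal N(0,\Omega^{-1})$, the local Bayes risk of a rule is

$$
\mathcal B_\Omega=\sup_R\ \liminf_{N\to\infty}\int_{|h|\le R}2N\mathcal R(Q_{N,h})\,\nu(dh).
$$

**Theorem 3 (Equal weights against every rule).** *Take a regular normalized network, $g=0$ in (5), and $\Lambda\succeq0$ with $\Lambda\theta_0=0$. Put $\beta^*=\operatorname{tr}\big(H(J+\Lambda)^{-1}\big)$. Every learning rule satisfies*

$$
\liminf_{\eta\downarrow0}\mathcal B_{\Lambda+\eta I}\ge\beta^*.
$$

*The maximizer of (3) with unit weights and penalty $\Lambda$ satisfies $\mathcal B_{\Lambda+\eta I}\le\frac98\beta^*$ for every $\eta>0$.*

For example, take two branches with layer parameters $\phi_l^A,\phi_l^B$ and a normalized output. The choice $\theta^\top\Lambda\theta=\sum_l|\phi^B_l-\phi^A_l|^2/\tau_l^2$ describes a random mismatch of scale $\tau_l/\sqrt N$ in layer $l$. The limit $\eta\downarrow0$ leaves the common part of the parameters unknown.

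**Shared depth.** Let $p_\theta$ be a regular normalized network. Compute the head outputs from one copy of it and the tail outputs from a second copy, with each copy dropping the coordinates it does not use. At depth $C$, the first $C$ layers of the copies are tied, and we call the resulting score space $T(C)$.

We assume that the depth-0 network is regular and that $\Gamma g\in T(0)$. The second condition says that the separate branches can represent the truth to first order.

**Theorem 4 (The most that any method can gain).** *In this setting, put $\rho^*=\operatorname{tr}(HJ^{-1})$.*

1. *Every learning rule, even one that knows $g$, satisfies*
$$\sup_R\ \liminf_{N\to\infty}\ \sup_{|h|\le R}2N\mathcal R(Q_{N,h})\ge\rho^*.$$
2. *For every $h$, under $Q_{N,h}$,*
$$\inf_{C,w}\rho(C,w)\le\rho(0,\mathbf 1)\le3\rho^*.$$
3. *Let $K\ge4$ and $\varepsilon>0$. There is a network in which full sharing with equal weights improves on no sharing by a factor of at least $3-\varepsilon$. There are also a network and a mismatch for which one rule improves on every choice of $(C,w_A,w_B)$ by that factor, for all $h$.*

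The expansion in [1] allows sharing to gain at most a factor $2$. With mutually exclusive labels, the correct limit in this setting is $3$.

**Design guideline.** For a normalized network in the regular regime, equal weights are a near-optimal default. A prior on the mismatch can be used through the penalty in Theorem 3. The larger possible gain lies in choosing which parameters to share, and restricting that choice to the first $C$ layers can forfeit all of it.

## 6 Extremal Examples

### 6.1 Two kinds of input

Fix an input with label law $p$ and two classes $i\ne j$. Let $f$ be the unit-norm multiple of $1\{Z=i\}/p_i-1\{Z=j\}/p_j$. If task $t$ does not separate $i$ and $j$, then $E_tf=0$. Otherwise

$$
\|E_tf\|^2=\frac{1/p(\pi_t(i))+1/p(\pi_t(j))}{1/p_i+1/p_j}.
$$

We use two choices of $p$, with $\delta\to0$.

- **Rare$(i,j)$.** Here $p_i=\delta$ and the other classes are equally likely. The ratio tends to $1$ if $t$ isolates $i$, and to $0$ otherwise. Put $\lambda=a_i$.
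- **Pair$(i,j)$.** Here $p_i=p_j$ and every other class has probability $\delta$. The ratio tends to $1$. Put $\lambda=b_{ij}$.

Since $\|E_tf-f\|^2=1-\|E_tf\|^2$, in both cases

$$
\|M_wf-\lambda f\|\le o(1)\,b_{ij}. \tag{6}
$$

There are finitely many partitions, so (6) is uniform over decompositions and nonnegative weights.

Take finitely many such inputs $y$, with probabilities $\mu_y$ and *shares* $\alpha_y>0$ summing to one. For small $|\theta|$, define

$$
p_\theta(k\mid y)=p(k\mid y)\big(1+\theta\sqrt{\alpha_y/\mu_y}\,f_y(k)\big).
$$

This network is normalized and affine in $\theta$, so it is regular whenever $H_w>0$. By (6),

$$
J=1,\qquad H_w\to\sum_y\alpha_y\lambda_y,\qquad G_w\to\sum_y\alpha_y\lambda_y^2. \tag{7}
$$

These limits do not involve $\mu_y$. We may therefore put almost all the input mass on one further input, where the network is constant. Its label law can be chosen to give any prescribed positive class frequencies. The same device applies to every example below.

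### 6.2 Sharpness in Theorem 1

For part 2, take a Rare input with $\lambda=a$ and a Pair input with $\lambda=b$. Give them shares $b/(a+b)$ and $a/(a+b)$. Then $H_w\to2ab/(a+b)$ and $G_w\to ab$, so $V_w\to\kappa(a,b)$. If $a=0$, give the Pair input share $\alpha$ instead. Then $V_w\to1/\alpha$, which is arbitrarily large.

For part 3, take Rare$(i,j)$, Rare$(j,i)$ and Pair$(i,j)$ with equal shares. Regularity forces $b_{ij}>0$, so rescale the weights to make $b_{ij}=1$. Since $K\ge3$, no binary task isolates both $i$ and $j$. Hence $x=a_i+a_j\le1$. Uniformly over all such decompositions,

$$
V_w=\frac{3(a_i^2+a_j^2+1)}{(x+1)^2}+o(1)\ge\frac{3(x^2/2+1)}{(x+1)^2}-o(1)\ge\frac98-o(1).
$$

The last step holds because the fraction decreases on $[0,1]$.

### 6.3 Sharpness in Theorem 2

Let $i,i'$ be head classes and $j,j'$ tail classes.

**The factor 9/8.** Take Rare$(i,j)$ with share $1-\alpha$ and Pair$(j,j')$ with share $\alpha$. The two values of $\lambda$ are $w_A$ and $2w_B$. With $g=0$ we have $\rho(w)=HV_w$. At $\alpha=1/3$, equal weights give $V_w\to9/8$, whereas $(w_A,w_B)=(2/3,1/3)$ gives $V_w\to1$. This network has $r=0$.

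**The term $2r$.** Use one parameter and two inputs.

On the first input, use Pair$(j,j')$ as above with share one. Its score $u\in\mathcal H$ has only tail components, with $\|u\|^2\to2$ and $\|\Gamma^*u\|^2\to4$.

On the second input, use the label law of Pair$(i,i')$, but let the parameter add the same multiple of $\theta$ to every head logit. Scale its score $v$ so that $\|v\|^2=\alpha$. If $p_A$ is the total head probability at this input, then

$$
\|\Gamma^*v\|^2=\alpha\,\frac{p_A(1-p_A)}{\sum_{k\in A}p_k(1-p_k)}\to0.
$$

The score $u+v$ lies in neither $\mathcal U$ nor $\mathcal U^\perp$, so $r=1$. With $g=0$,

$$
\rho(w)\to\frac{4w_B^2\,(2+\alpha)}{(2w_B+\alpha w_A)^2}.
$$

This limit equals $4/(2+\alpha)$ at equal weights and tends to $0$ as $w_B/w_A\to0$. Choose $\alpha$, then $w_B/w_A$, then $\delta$ small. This makes $\rho(\mathbf 1)$ arbitrarily close to $2$ and $\rho(w)$ arbitrarily close to $0$.

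### 6.4 Sharpness in Theorem 4

Return to the first network of Section 6.3, with $g=0$. A separately trained one-parameter branch has risk $G_w/H_w$, where $w$ is the indicator of its group. By (7),

$$
\rho(0,\mathbf 1)\to\frac{1-\alpha}{1-\alpha}+\frac{4\alpha}{2\alpha}=3,\qquad \rho(1,\mathbf 1)\to\frac{1+3\alpha}{1+\alpha}.
$$

For any $\gamma>0$, we can choose $\alpha$ and then $\delta$ so that the first risk exceeds $3-\gamma$ and the second is below $1+\gamma$. This proves the first claim of part 3.

For the second claim, let layer 2 consist of $n$ copies of this network, with separate parameters acting on disjoint inputs. Let layer 1 be one further parameter acting on two new inputs, Pair$(i,i')$ and Pair$(j,j')$. All information matrices are diagonal, so the block-diagonal assumption of [1] holds.

Write the score of the layer-1 parameter as $f^A+f^B$, according to its two inputs. Then $\Gamma f^A$ has only head components and $\Gamma f^B$ has only tail components. Take $g=\Delta f^B$, which shifts only the tail copy of this parameter. Thus $\Gamma g\in T(0)$.

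- For $C\ge1$ we have $\Gamma f^B\notin T(C)$. The bias is at least $\Delta^2\operatorname{dist}(\Gamma f^B,T(C))^2$ for all weights, which exceeds $3n$ for large $\Delta$.
- For $C=0$, head/tail weights have no effect, and the risk is at least $(3-\gamma)n$.
- Tying only layer 2, with equal weights, gives zero bias. Each of the two untied parameters contributes variance at most $2$ by Lemma 1. The risk is at most $(1+\gamma)n+4$.

None of these risks depends on $h$, because every score space involved contains $\Gamma Fh$. Taking $\gamma$ small and $n$ large proves the claim.

## 7 Conclusion

For normalized networks in the regular local regime, task weighting is worth at most $9/8$. When the branches are copies of such a network, no method improves on the best depth and weights by more than $3$ in local minimax risk. Both limits are sharp.

These results keep the dimension and the number of classes fixed as $N\to\infty$. They do not contradict the accuracy gains reported in [1] for a large sigmoid network. They show that a large reduction in task-wise K-L risk from weighting must come from unnormalized outputs or from effects outside this regime.

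## Appendix: Proofs

### Proof of Lemma 1

Condition on $Y$. Keeping only the singleton cells gives

$$
\|E_tf\|^2\ge\sum_{k\text{ isolated by }t}p_kf_k^2.
$$

Summing with weights proves the lower bound.

For the upper bound, note that $\|f\|^2=\sum_{i<j}p_ip_j(f_i-f_j)^2$. The same identity within each cell $c$ gives

$$
\|f\|^2-\|E_tf\|^2=\sum_c\frac1{p(c)}\sum_{i<j;\ i,j\in c}p_ip_j(f_i-f_j)^2.
$$

Since $p(c)\le1$, it follows that

$$
\|E_tf\|^2\le\sum_{i<j\text{ separated by }t}p_ip_j(f_i-f_j)^2.
$$

Sum with weights and average over $Y$. ∎

### Proof of Lemma 2

Let $\Phi$ be the expectation of (3) under the base law. By Gibbs' inequality and regularity, $\theta_0$ is its unique maximizer. The information identity for each task shows that its Hessian there is $-(H_w+\Lambda)\prec0$.

The summands of (3) and their Hessians are bounded and Lipschitz in $\theta$, and $Q_N\to p$ uniformly. Apply Hoeffding's inequality on a finite net. Outside an event of exponentially small probability, $\Phi_N$ and its Hessian are then uniformly within any fixed tolerance of $\Phi$ and its Hessian. Off that event, $\hat\theta$ lies inside a fixed ball about $\theta_0$ on which $\Phi_N$ is strongly concave.

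Put $\hat h=\sqrt N(\hat\theta-\theta_0)$ and $\zeta_N=\sqrt N\nabla\Phi_N(\theta_0)$. Strong concavity and Taylor's theorem give

$$
|\hat h|=O(|\zeta_N|),\qquad \hat h=(H_w+\Lambda)^{-1}\zeta_N+o_P(1).
$$

On the exceptional event, $|\hat h|=O(\sqrt N)$.

The derivative of one summand in direction $h$ is $\Gamma^*WSh$. Hence $\zeta_N$ is a normalized sum of bounded i.i.d. vectors, with mean tending to $S^*W\Gamma g$ and covariance tending to $G_w$. It is asymptotically normal and has bounded moments of every order. This proves the claims about $\hat h$.

Finally, the divergences have bounded third derivatives, so

$$
2N\sum_t\mathbb E_Y D(Q_N^t\,\|\,q^t_{\hat\theta})=\|S\hat h-\Gamma g_N\|^2+O\big(N^{-1/2}(1+|\hat h|^3)\big).
$$

Take expectations. For $\Lambda=0$, splitting into variance and squared mean gives (4). ∎

### Proof of Theorem 1, part 1

Since $S=\Gamma F$, we have $H_w=F^*M_wF$ and $G_w=F^*M_w^2F$. Apply Lemma 1 and (1) with $X=F$. ∎

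### Proof of Corollary 1

We may assume $a>0$.

**Part 1.** A task with at most $s<K$ cells isolates some number $n\le s-1$ of classes. It therefore separates at least $n(2K-n-1)/2\ge n(2K-s)/2$ pairs. Summing with weights gives

$$
\binom K2b\ \ge\ \sum_{i<j}b_{ij}\ \ge\ \frac{2K-s}2\sum_ka_k\ \ge\ \frac{(2K-s)K}2\,a.
$$

Equality holds throughout for the equally weighted family of all tasks that isolate $s-1$ classes and merge the rest.

For binary tasks, $b_{ij}\ge a_i+a_j\ge2a$. If $b=2a$, both inequalities are equalities for every pair. Then all $a_k$ are equal, and every task that separates a pair isolates one of its members. The decomposition is therefore equal-weight BCE.

**Part 2.** Let $t$ be a task of largest weight. Choose a class $k$ that $t$ does not isolate, and a class $j$ in another cell of $t$. Then $b\ge b_{kj}\ge a_k+w_t$ and $a\le a_k\le(m-1)w_t$. Hence $b/a\ge m/(m-1)$.

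For equality, split the classes into $m$ groups of size at least two. Let task $t$ merge group $t$ and isolate all other classes. Unit weights give $a=m-1$ and $b=m$, and $\kappa(m-1,m)=1+\frac1{4m(m-1)}$. ∎

### Proof of the inequality in Theorem 2

Every $L_w$ maps into $T$, and $L_{\mathbf 1}=P_T$. So equal weights minimize the bias in (4).

For the variance, decompose $T$ orthogonally as $T_0\oplus T_1\oplus T_2$, where $T_0=T\cap\mathcal U$, $T_1=T\cap\mathcal U^\perp$ and $\dim T_2=r$. We have $P_{T_1}\Gamma=0$. Lemma 1 gives $\|\Gamma\|^2\le2$, so $\|P_{T_2}\Gamma\|_{\rm HS}^2\le2r$.

Choose an isometry $X:\mathbb R^{\dim T_0}\to\mathcal L$ with $\operatorname{ran}(\Gamma X)=T_0$, and put $H_0=X^*MX$. Then $P_{T_0}=\Gamma XH_0^{-1}X^*\Gamma^*$. By (1),

$$
\|P_{T_0}\Gamma\|_{\rm HS}^2=\operatorname{tr}(H_0^{-1}X^*M^2X)\le\tfrac98\operatorname{tr}H_0.
$$

Since $L_w$ fixes $T_0$ pointwise,

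$$
\operatorname{tr}H_0=\|\Gamma X\|_{\rm HS}^2=\|L_w\Gamma X\|_{\rm HS}^2\le\|L_w\Gamma\|_{\rm HS}^2.
$$

Adding the three variance terms and the bias proves the inequality. ∎

### A lower bound for all rules

**Lemma 3.** *For the family (5), every learning rule has $\mathcal B_\Omega\ge\operatorname{tr}\big(H(J+\Omega)^{-1}\big)$.*

*Proof.* Let $\chi$ be a smooth function with values in $[0,1]$, supported in the unit ball and equal to $1$ near the origin. Define the prior $\nu_R(dh)=\chi(h/R)^2\nu(dh)/c_R$. By dominated convergence, as $R\to\infty$ we have $c_R\to1$, and the Fisher information $\Omega_R$ of $\nu_R$ tends to $\Omega$.

The integral defining $\mathcal B_\Omega$ is at least $c_R$ times the optimal Bayes risk under $\nu_R$. For K-L loss, the optimal rule predicts the coarsenings of the posterior mean $\bar Q$ of $Q_{N,h}$.

Uniformly for $|h|\le R$,

$$
Q_{N,h}=p\big(1+(g+Fh)/\sqrt N+O(1/N)\big).
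$$

So $\bar Q$ has the same expansion, with $h$ replaced by its posterior mean $\bar h$. Consequently

$$
2N\sum_t\mathbb E_YD(Q^t_{N,h}\,\|\,\bar Q^t)=(h-\bar h)^\top H(h-\bar h)+O(N^{-1/2}).
$$

The Fisher information of the $N$ samples about $h$ tends to $J$, uniformly for $|h|\le R$. By (2), the lower limit of the optimal Bayes risk is at least $\operatorname{tr}\big(H(J+\Omega_R)^{-1}\big)$. Let $R\to\infty$. ∎

### Proof of Theorem 3

The lower bound is Lemma 3 with $\Omega=\Lambda+\eta I$ and $\eta\downarrow0$.

For the upper bound, apply Lemma 2 with mismatch $Fh$. It gives

$$
\hat h_\infty-h=(H+\Lambda)^{-1}(\zeta-\Lambda h),\qquad \rho=\mathbb E\,(\hat h_\infty-h)^\top H(\hat h_\infty-h).
$$

The convergence is uniform for bounded $h$, because Lemma 2 applies along every convergent sequence $h_N$.

Under the prior, $\mathbb E\,\Lambda hh^\top\Lambda=\Lambda(\Lambda+\eta I)^{-1}\Lambda\preceq\Lambda$. The averaged second-moment matrix of $\hat h_\infty-h$ is therefore at most

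$$
(H+\Lambda)^{-1}(G+\Lambda)(H+\Lambda)^{-1}\preceq\tfrac98\,(J+\Lambda)^{-1}.
$$

The last inequality is (1), applied to the operator $M\oplus I$ and the map $Xh=(Fh,\Lambda^{1/2}h)$. Take the trace against $H$. ∎

### Proof of Theorem 4, parts 1 and 2

Part 1 follows from Lemma 3 as $\Omega\to0$. We prove part 2 in two steps. Let $M_A=\sum_{k\in A}E_k$ and $M_B=\sum_{k\in B}E_k$.

**Step 1: one direction.** We claim that every unit vector $f\in\mathcal L$ satisfies

$$
\frac{\|M_Af\|^2}{\langle f,M_Af\rangle}+\frac{\|M_Bf\|^2}{\langle f,M_Bf\rangle}\le3\,\langle f,Mf\rangle, \tag{8}
$$

with the convention $0/0=0$.

Let $\Pi_A$ be the self-adjoint operator on $\mathcal L$ with quadratic form $\mathbb E[f^2\,1\{Z\in A\}]$, and define $\Pi_B$ in the same way. Both are positive semidefinite, and $\Pi_A+\Pi_B=I$. Since

$$
\langle f,E_kf\rangle=\mathbb E\,\frac{p_kf_k^2}{1-p_k}\ge\mathbb E\,p_kf_k^2,
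$$

the operators $\Xi_A=M_A-\Pi_A$ and $\Xi_B=M_B-\Pi_B$ are also positive semidefinite. Lemma 1 gives $\Xi_A+\Xi_B=M-I\preceq I$.

If $0\preceq X\preceq I$ and $x=\langle f,Xf\rangle$, then $\|Xf-xf\|^2\le x(1-x)$. Apply this with $x_A=\langle f,\Pi_Af\rangle$ and with $e_A=\langle f,\Xi_Af\rangle$. We obtain

$$
\begin{aligned}
\|M_Af\|^2-(x_A+e_A)^2&=\|(\Pi_A-x_A)f+(\Xi_A-e_A)f\|^2\\
&\le2x_A(1-x_A)+2e_A\\
&\le2(x_A+e_A)(1-x_A+e_A).
\end{aligned}
$$

The first ratio in (8) is therefore at most $2-x_A+3e_A$. Likewise, the second is at most $2-x_B+3e_B$. Since $x_A+x_B=1$, their sum is at most $3(1+e_A+e_B)=3\langle f,Mf\rangle$. This proves (8).

**Step 2: all directions.** The matrices $F^*M_AF$ and $F^*M_BF$ have positive definite sum $H$. Hence some basis $h_1,\dots,h_d$ diagonalizes both quadratic forms. Scale it so that each $f_l=Fh_l$ has unit norm. In this basis $H$ is diagonal and $J_{ll}=1$, so $(J^{-1})_{ll}\ge1$. The value of $\operatorname{tr}(HJ^{-1})$ does not depend on the basis.

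Let $\Gamma_A$ and $\Gamma_B$ be the head and tail components of $\Gamma$. The nonzero vectors among $\Gamma_Af_l$ and $\Gamma_Bf_l$ form an orthogonal basis of $T(0)$. Moreover, $\Gamma^*\Gamma_A=M_A$ and $\Gamma^*\Gamma_B=M_B$.

The bias in (4) vanishes, because $\Gamma(g+Fh)\in T(0)$. By (8),

$$
\rho(0,\mathbf 1)=\sum_{l=1}^d\left(\frac{\|M_Af_l\|^2}{\langle f_l,M_Af_l\rangle}+\frac{\|M_Bf_l\|^2}{\langle f_l,M_Bf_l\rangle}\right)\le3\sum_{l=1}^dH_{ll}\le3\operatorname{tr}(HJ^{-1}).\qquad∎
$$
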